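# The Price of Extensibility in QMC Sampling from Empirical Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract** Xie, Giles and He select $n$ out of $N$ data points by passing scrambled Sobol' points through a mapping from the unit cube to the dataset. We determine, up to logarithmic factors, how accurately unbiased mappings of this kind can estimate marginal distribution functions. The data are iid with a positive $s$-Hölder density on $[0,1]^d$, $d\ge2$, and $n$ is at most $N$ divided by a power of $\log N$. For the worst density, the optimal mean squared selection error is $n^{-2}+n^{-1-(s+1)/d}+n^{-1}N^{-1/d}$. We attain it with a mapping of $2d$-dimensional points which is built for one value of $n$. The dependence on $n$ is necessary: for some densities, no single mapping improves on the exponent $1+(s+1)/(s+d)$ for all of $n=2,4,8,\dots$ at once. Recursive bisection attains that exponent when $s\le2$. For Lipschitz densities in the plane and $n\le N^{1/2}$, the two rates are $n^{-2}$ and $n^{-5/3}$.

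## 1 Introduction

Given a dataset $X_1,\dots,X_N\in[0,1]^d$ and randomised quasi-Monte Carlo (QMC) points $U_1,\dots,U_n\in[0,1)^D$, the average of $f$ over the dataset can be estimated by

$$\hat\mu_n=\frac1n\sum_{i=1}^n f(\tau(U_i)),$$

where $\tau$ maps the unit cube to the dataset. Xie, Giles and He [14] construct such mappings by recursive bisection ($D=d$) and, following [5], by sorting along the Hilbert curve ($D=1$). For $d=1$ they prove a mean squared selection error of $O(n^{-2})$ for integrands with finitely many jumps. For $d>1$ their theory covers only the Hilbert sort with Lipschitz integrands.

We ask how much of the rate $n^{-2}$ any mapping can retain when $d>1$. Our integrands are the indicators $\mathbf 1\{x_j\le z\}$, which underlie quantiles and credible intervals. We assume iid data with a positive $s$-Hölder density, and mappings which select every data point with equal probability.

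The answer depends on whether $\tau$ may change with $n$. The mappings in [14] do not, so their samples can be extended by doubling $n$. Put

$$\alpha=\frac{s+1}{s+d},\qquad \beta=\min\Big\{1,\frac{s+1}{d}\Big\},\qquad \beta^*=\frac{s+1}{\max\{d,\ d+s-1+1/d\}},$$

so that $\alpha<\beta^*\le\beta$. Apart from logarithms and an unavoidable term $n^{-1}N^{-1/d}$, we prove the following.

- A mapping tuned to $n$, with $D=2d$, has error $n^{-1-\beta}$. For some densities no mapping does better, whatever the value of $D$.
- For the same densities, no mapping has a rate better than $n^{-1-\alpha}$ simultaneously at all powers of two. Recursive bisection has this rate if $s\le2$.
- For joint distribution functions, tuning gives $n^{-1-\beta^*}$. This is optimal for the worst density if $s\le1-1/d$.

For uniform integration, extensibility by doubling is usually cheap. Good extensible lattices exist [8], and Owen's constraint on extensible rules [11] never excludes doubling. We are not aware of an earlier polynomial separation of the present kind.

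The closest variance analyses concern particular mappings. He and Owen [6] obtain $O(n^{-1-1/d})$ for certain discontinuous integrands along the Hilbert curve, He and Zhu [7] give lower bounds for that method, and Basu and Owen [1] transport scrambled nets through recursive partitions. Combinatorial thinning, which does not pass a net through a mapping, reaches discrepancy $n^{-1}$ up to logarithms for arbitrary distributions; see [13] and its references. Our lower bounds do not apply to such methods.

Section 2 constructs and analyses the tuned mapping, and Section 3 proves the lower bounds. Section 4 treats the two mappings of [14], and Section 5 concludes. Three auxiliary lemmas are proved in the Appendix.

## 2 QMC Sampling with a Tuned Mapping

### 2.1 Datasets, Nets and Selection Error

Throughout, $d\ge2$, $s>0$, $N=2^M$ is sufficiently large, and the $X_i$ are iid with a strictly positive $s$-Hölder density $q$ on $[0,1]^d$. This means that the derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$. In particular $s=1$ means Lipschitz.

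Let $P$ be the law of $X_1$ and $P_N$ the empirical measure. The relative deviation inequalities of Vapnik and Chervonenkis [2, Theorem 5.1] imply that, with probability at least $1-N^{-2}$,

$$\big|\sqrt{P_N(B)}-\sqrt{P(B)}\big|\le\eta:=C_d\sqrt{\frac{\log N}{N}}\quad\text{for all axis-parallel boxes }B. \tag{1}$$

We take $C_d\ge1$ and write $\delta_N=(\log N)^{3/2}N^{-1/d}$.

Sample sizes are always powers of two, $n=2^m\ge2$. The $U_i$ are a nested uniform scramble in base 2 of a point set with two properties, for a fixed integer $t\ge0$:

- if $m\ge t$, each dyadic box of volume $2^{t-m}$ contains exactly $2^t$ points;
- each dyadic box of volume $2^{-m-t}$ contains at most one point.

The first $2^m$ Sobol' points have both properties. The second is the admissibility proved in [9, Theorem 1], and we need it only for lower bounds.

A *selection map* is a measurable $\tau:[0,1)^D\to\{X_1,\dots,X_N\}$ taking each value on a set of measure $1/N$. It may depend arbitrarily on the data and on $q$, but not on the scramble. Given the data, the mean squared selection error is the variance of $\hat\mu_n$. Let

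$$S_n(\tau)=\max_{1\le j\le d}\ \sup_{z\in[0,1]}\operatorname{Var}\Big[\frac1n\sum_{i=1}^n\mathbf 1\{\tau_j(U_i)\le z\}\ \Big|\ X_1,\dots,X_N\Big].$$

Define $S_n^*(\tau)\ge S_n(\tau)$ in the same way from the joint indicators $\mathbf 1\{\tau(U_i)\le z\}$, $z\in[0,1]^d$.

Let $V_\ell$ be the span of the indicators of dyadic boxes of volume at least $2^{-\ell}$, and let $e_\ell(g)$ be the squared $L^2$ distance from $g$ to $V_\ell$. Then $\sqrt{e_\ell}$ is a seminorm and is nonincreasing in $\ell$. By Lemma 1,

$$e_{m+t+D}(g)\ \le\ n\operatorname{Var}\Big[\frac1n\sum_{i=1}^n g(U_i)\Big]\ \le\ 2^{t+D}e_{(m-t)_+}(g). \tag{2}$$

We write $|A|$ for Lebesgue measure and ignore null sets. Constants, including those in $\lesssim$ and $\asymp$, may depend on $d,D,s,t,q$, but not on $n,N,z,\tau$.

### 2.2 Mapping of QMC Points

As in the composition method of random variate generation [3], we split a density into a simple common part and a complicated rare part. The new step is to rearrange the inputs of the common part so that its level sets imitate those of the rare part. The net then integrates the two together almost exactly, although few points fall in the rare part.

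We begin with densities of a special form. Fix a power of two $b\ge\max\{1,s\}$, and for $k\ge1$ let $W=b2^k$. On each dyadic interval of length $2^{-k}$ take the $b$ Bernstein polynomials of degree $b-1$, extended by zero. List them interval by interval as $\psi_0,\dots,\psi_{W-1}$. They are nonnegative, sum to one, and each has integral $1/W$.

Write $x=(x',x_d)$. For $w\in\{0,\dots,W-1\}^{d-1}$ let $\psi_w(x')=\prod_{i<d}\psi_{w_i}(x_i)$. Suppose that

$$f(x)=\sum_w\psi_w(x')f_w(x_d),\qquad \int_0^1f_w=1,\qquad |f_w-1|\le p/4, \tag{3}$$

where $0<p\le1$. Let $I\subset[0,1)$ be a dyadic interval of length $a$, and let $\ell\ge1$ satisfy

$$L:=a\,2^\ell\, W^{-(d-1)}\ge1.$$

We construct a mapping $T$ of points $(u_0,v,y)\in I\times[0,1)^d\times[0,1)^{d-1}$ which carries Lebesgue measure to $af(x)\,dx$.

Choose an integer $0\le\kappa\le k$, and call the dyadic cubes $Q\subset[0,1)^{d-1}$ of side $2^{-\kappa}$ *blocks*. Let $G_w=\prod_{i<d}[w_i/W,(w_i+1)/W)$. Let $f_Q$ be the average of the $f_w$ with $G_w\subset Q$, and for these $w$ put

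$$\varphi_w=f_Q+(f_w-f_Q)/p\ \ge\ 1/4.$$

Both $f_Q$ and $\varphi_w$ are probability densities. Denote their distribution functions by $F_Q$ and $\Phi_w$. The average of the $\Phi_w$ within $Q$ is $F_Q$. In the formulas below, $w$ and $Q$ are determined by $v'\in G_w\subset Q$.

*The rare part.* On $[i/W,(i+1)/W)$, let $\pi$ be the increasing map carrying Lebesgue measure to $\psi_i(x)\,dx$. Then

$$T^R(v)=\big(\pi(v_1),\dots,\pi(v_{d-1}),\ \Phi_w^{-1}(v_d)\big)$$

has density $\sum_w\psi_w(x')\varphi_w(x_d)$ for uniform $v$.

*The common part.* Cut each column $G_w\times[0,1)$ into $L$ *bricks* $G_w\times[(i-1)/L,i/L)$, and give the $i$th brick the key $\Phi_w^{-1}(i/L)$. Sort all bricks above a block $Q$ by their keys, breaking ties arbitrarily. If there are $\nu$ of them, let $\xi(v)$ increase linearly in $v_d$ from $(r-1)/\nu$ to $r/\nu$ on the brick of rank $r$. Given $v'\in Q$, the variable $\xi(v)$ is uniform. With $c_Q$ the lower corner of $Q$, the point

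$$T^C(v,y)=\big(c_Q+2^{-\kappa}y,\ F_Q^{-1}(\xi(v))\big)$$

therefore has density $f_Q(x_d)$ for $x'\in Q$.

Set $T=T^R$ when $u_0$ lies in the first fraction $p$ of $I$, and $T=T^C$ otherwise. Since $p\varphi_w+(1-p)f_Q=f_w$, the image measure is $af(x)\,dx$.

### 2.3 Error Analysis

For this mapping, let $\chi_z$ be the indicator of $\{u_0\in I,\ T\le z\}$. Within $Q\times[0,1)$ consider

$$A^R=\{v_d\le\Phi_w(z_d)\},\qquad A^C=\{\xi(v)\le F_Q(z_d)\},$$

and the union $A^\circ$ of the bricks with key at most $z_d$. Both $A^R$ and $A^C$ have measure $|Q|F_Q(z_d)$. The set $A^R$ contains $A^\circ$ and exceeds it by at most one brick in each column. The sets $A^\circ$ and $A^C$ are sublevel sets of $\xi$, so comparing their measures gives $A^\circ\subset A^C$. Hence

$$|A^R\,\triangle\,A^C|\le2|Q|/L. \tag{4}$$

We approximate $\chi_z$ in $V_\ell$ block by block. Both parts of $T$ send $v'\in Q$ to $x'\in Q$, so there are three cases.

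If $Q$ is disjoint from $[0,z']$, then $\chi_z=0$ for $v'\in Q$.

If $Q\subset[0,z']$, use the indicator that $u_0\in I$ and $v$ lies in a complete brick of $A^C$. It belongs to $V_\ell$, because the product of $I$ and a brick is a dyadic box of volume $2^{-\ell}$. Only one brick of $A^C$ can be incomplete. By (4), the squared error is at most

$$2^{-\ell}+2pa|Q|/L=2^{-\ell}\big(1+2p|Q|W^{d-1}\big).$$

The remaining blocks have total volume at most $(d-1)2^{-\kappa}$, so they contain $O(2^{(d-1)k-\kappa})$ cubes $G_w$. Keys increase strictly up each column, so $A^C$ meets each column in a box. On the dyadic box $I\times G_w\times[0,1)^d$, the function $\chi_z$ is therefore the sum of two box indicators, one rare and one common. Lemma 2 approximates it there with squared error $O(\ell^{2d-1}2^{-\ell})$.

All these errors have disjoint supports. Adding them gives

$$e_\ell(\chi_z)\lesssim2^{-\ell}\Big(2^{(d-1)\kappa}+p\,2^{(d-1)k}+\ell^{2d-1}2^{(d-1)k-\kappa}\Big). \tag{5}$$

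For marginal indicators we take $\kappa=0$. If only $x_d$ is constrained, the third case does not occur. If only $x_i$ is constrained, with $i<d$, then $\chi_z$ is a sum of at most $b+2$ box indicators, since $\{\pi\le z_i\}$ consists of at most $b+1$ intervals. Using Lemma 2 again, every marginal indicator satisfies

$$e_\ell(\chi_z)\lesssim2^{-\ell}\big(\ell^{2d-1}+p\,2^{(d-1)k}\big). \tag{6}$$

A multiscale decomposition extends these bounds to general densities.

**Theorem 1.** *Under the assumptions of Section 2.1, let $D\ge2d$. With probability $1-O(N^{-2})$, for every $n=2^m$ there are selection maps $\tau^{(n)}$ and $\tilde\tau^{(n)}$ such that*

$$S_n(\tau^{(n)})\lesssim\frac{m^{2d+1}}{n^{1+\beta}}+\frac{\delta_N}{n},\qquad S_n^*(\tilde\tau^{(n)})\lesssim\frac{m^{2d+1}}{n^{1+\beta^*}}+\frac{\delta_N}{n}.$$

*Proof.* We use only the first $2d$ input coordinates. We may assume that $\ell=m-t$ is large, since any selection map will do for bounded $n$. Put $\sigma=\min\{s,d-1\}$ in the marginal case and $\sigma=\min\{s,1-1/d\}$ in the joint case. Then $\gamma=(s+1)/(d+s-\sigma)$ equals $\beta$ or $\beta^*$, respectively. Let $K=\lfloor\ell/(d+s-\sigma)\rfloor$.

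Let $J_k^{(i)}$ be the $L^2$ projection, in the variable $x_i$, onto piecewise polynomials of degree less than $b$ on the dyadic intervals of length $2^{-k}$. These operators commute and are uniformly bounded in the supremum norm. Taylor's theorem gives $\|q-J_k^{(i)}q\|_\infty\lesssim2^{-sk}$. Define

$$g_{k,j}=\Big(\prod_{i<j}J_k^{(i)}\Big)\big(J_k^{(j)}-J_{k-1}^{(j)}\big)\Big(\prod_{i>j}J_{k-1}^{(i)}\Big)q.$$

Then $\|g_{k,j}\|_\infty\lesssim2^{-sk}$, and $g_{k,j}$ integrates to zero in $x_j$ over every dyadic interval of length $2^{1-k}$. Let $a_k$ be the power of two in $(k^{-2}/2,k^{-2}]$. Telescoping gives

$$q=q_0+\sum_{k>k_0}\sum_{j=1}^da_k\Big(1+\frac{g_{k,j}}{a_k}\Big),\qquad q_0=\Big(\prod_iJ_{k_0}^{(i)}\Big)q-d\sum_{k>k_0}a_k. \tag{7}$$

Bernstein coefficients are linear functionals bounded by a constant times the supremum norm. Thus $1+g_{k,j}/a_k$ has the form (3), with $x_j$ in place of $x_d$ and $p=p_k=Ck^22^{-sk}$. Fix $k_0$ so large that $p_k\le1$ for $k>k_0$, and that $q_0$ has positive tensor Bernstein coefficients on each dyadic cube of side $2^{-k_0}$. The latter is possible because, on each such cube, $q_0$ is uniformly close to a constant which is at least $\min q$.

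We assign intervals of $u_0$ to the components of (7), with lengths equal to their masses. There are three kinds.

(i) The components with $k_0<k\le K$ are placed first, starting at $0$, in order of increasing $k$. Their lengths are nonincreasing powers of two, so their intervals are dyadic. As $K\le\ell/d$, the condition $L\ge1$ holds for large $\ell$. We use the mapping of Section 2.2, with $\kappa=0$ in the marginal case and $\kappa=\lfloor(1-1/d)k\rfloor$ in the joint case. By (6) or (5), each component has

$$e_\ell(\chi_z)\lesssim\ell^{2d-1}2^{(d-1-\sigma)K-\ell}.$$

(ii) The function $q_0$ is a positive combination of $O(1)$ product densities. We sample each by coordinatewise inversion of $v$. Each contributes one box indicator, for which Lemma 2 gives $e_\ell\lesssim\ell^{2d-1}2^{-\ell}$.

(iii) For each $j$, we merge the components with $k>K$ into one of mass $\bar a=\sum_{k>K}a_k$. We sample it by setting $x_i=v_i$ for $i\ne j$ and inverting the conditional distribution function of $x_j$ at $v_j$. That function equals the identity at multiples of $2^{-K}$, so it is everywhere within $O(2^{-(s+1)K}/\bar a)$ of the identity. The contribution therefore differs from a box indicator on a set of measure $O(2^{-(s+1)K})$, and Lemma 2 applies to that box.

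The resulting mapping $T$ carries Lebesgue measure to $P$. Summing $\sqrt{e_\ell}$ over the $O(\ell)$ components gives

$$e_\ell(\mathbf 1\{T\le z\})\lesssim\ell^{2d+1}\big(2^{(d-1-\sigma)K-\ell}+2^{-(s+1)K}\big)\lesssim\ell^{2d+1}2^{-\gamma\ell}$$

for the marginal or joint indicators, respectively.

Finally, we use [4, Theorem 1.1]. Since $q$ is bounded above and below, with probability $1-O(N^{-2})$ there is a map $\Psi$ carrying $P$ to $P_N$ whose displacements are uniformly $O((\log N)^{3/4}N^{-1/2})$ for $d=2$ and $O((\log N/N)^{1/d})$ for $d\ge3$. Both are $O(\delta_N)$. Then $\Psi\circ T$ is a selection map. Its indicator differs from that of $T$ only where some $|T_j-z_j|\lesssim\delta_N$, a set of measure $O(\delta_N)$. Now apply (2). $\square$

The constants depend on $q$ only through bounds on its Hölder norm and on $1/q$. If only those bounds are known, the construction can use any density which obeys them and admits such a map $\Psi$.

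## 3 Lower Bounds for All Mappings

By (2), a small variance forces the level sets of a mapping to be close to $V_\ell$. Lemma 3 shows that there are few essentially different sets of this kind. We compare their number with the number of possible datasets, and then with the number of possible densities.

For an integer $H$ and a measurable $T:[0,1)^D\to[0,1]^d$, define the *level sets* $A_{j,i}=\{T_j\le i/H\}$, $1\le i\le H$. Define the *slabs* $A_{j,i}\setminus A_{j,i-1}$, with $A_{j,0}=\emptyset$. Either collection determines which of the $H^d$ grid cells contains $T(u)$.

Let $\Delta_H(T,T')$ be the measure of the set on which $T$ and $T'$ lie in different cells. It is at most the sum of the measures of the symmetric differences of corresponding level sets, and likewise for slabs. The vectors of cell probabilities of $T$ and $T'$ differ by at most $2\Delta_H(T,T')$ in $\ell^1$. Note also that a bound $e_\ell\le\varepsilon$ for all level sets gives $e_\ell\le4\varepsilon$ for all slabs.

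**Theorem 2.** *Under the assumptions of Section 2.1, for every $D\ge1$ there is $c>0$ with the following property. With probability $1-O(N^{-2})$, every selection map $\tau$ and every $n\le cN/(\log N)^D$ satisfy*

$$S_n(\tau)\gtrsim n^{-2}+n^{-1}N^{-1/d}.$$

*Proof.* Choose $z$ so that exactly $N/(2n)$ data points have first coordinate at most $z$. The number of selected points with this property is an integer with mean $1/2$. Hence $S_n(\tau)\ge1/(4n^2)$.

For the second term, let $\bar q=\max q$, $H=\lceil(64\bar qN)^{1/d}\rceil$ and $R=2\bar q/H$. Fix an integer $r$ with $32d\bar q\,2^{-r}\le1/2$. Let $\ell=m+t+D$ for the largest permitted $n=2^m$.

Consider all mappings $T$ which take at most $N$ values and whose slabs have measure at most $R$ and $e_\ell\le R2^{-r}$. This family does not depend on the data. Apply Lemma 3 to each of the $dH$ slabs, with all $\ell_i=\ell$. For small $c$, this divides the family into at most

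$$\exp\big(C\ell^D(H+2^\ell)\big)\le2^N$$

classes, within each of which $\Delta_H\le16dHR2^{-r}\le1/2$.

Fix a representative of each class. The cells containing its values have total $P$-measure at most $\bar qN/H^d\le1/64$. If a selection map belongs to the class, at least half of the data lie in these cells. That event has probability at most $2^N64^{-N/2}=4^{-N}$. So with probability at least $1-2^{-N}$, no selection map belongs to the family.

When (1) holds, the slabs of every selection map have measure at most $R$, because $\eta^2=o(1/H)$. Every selection map therefore has a level set with $e_\ell>R2^{-r}/4\gtrsim N^{-1/d}$. The result follows from (2). $\square$

**Theorem 3.** *For every $d\ge2$ and $s>0$ there is an $s$-Hölder density $q$, with $1/2\le q\le3/2$, for which the following holds. For every $D\ge1$ and point sets as in Section 2.1, there are $c,C>0$ such that, with probability $1-O(N^{-2})$, every selection map $\tau$ and every $n=2^m\le cN/(\log N)^D$ satisfy*

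$$S_n(\tau)\gtrsim m^{-C}n^{-1-(s+1)/d} \tag{8}$$

*and*

$$\max_{n'\in\{2,4,\dots,n\}}(n')^2S_{n'}(\tau)\gtrsim m^{-C}n^{1-\alpha}. \tag{9}$$

*Proof.* We use the standard construction by bumps with random signs. Let $\phi$ be smooth and compactly supported in $(0,1)^d$, with integral zero and with positive integral over $(0,1/2)^d$. Let $\theta_k=k^{-2}2^{-sk}$ and

$$q(x)=1+c_0\sum_{k\ge1}\theta_k\sum_{i\in\{0,\dots,2^{k-1}-1\}^d}\omega_{k,i}\,\phi(2^{k-1}x-i),$$

where the $\omega_{k,i}$ are independent fair signs. The $k$th layer has Hölder norm $O(k^{-2})$. For small $c_0>0$, every choice of signs gives an $s$-Hölder density between $1/2$ and $3/2$.

*Two small families of mappings.* Fix $D$. For large $k$ put $H=2^k$ and

$$\varepsilon_k=\frac{H^{-s-1}}{k^3},\qquad \Lambda_k=\frac{H^{d-1}}{k^{D+2}},\qquad \lambda_k=\Big\lfloor\log_2\frac{H^d}{k^{D+1}}\Big\rfloor,\qquad \lambda_k'=\lceil(d+s)k\rceil.$$

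Let $\mathcal T_k$ consist of the mappings whose slabs have measure at most $4/H$ and whose level sets have $e_{\lambda_k}\le\varepsilon_k$. Let $\mathcal T_k'$ consist of those whose level sets have $e_\ell\le\Lambda_k2^{-\ell}$ for all $0\le\ell\le\lambda_k'$.

For $\mathcal T_k$, apply Lemma 3 to each slab with $R=4/H$, $r=\lfloor\log_2(R/(4\varepsilon_k))\rfloor$ and all $\ell_i=\lambda_k$. The logarithm of the number of classes of mappings is

$$O\big(Hk^D(k+2^{\lambda_k}/H)\big)=O(H^d/k).$$

For $\mathcal T_k'$, apply it to each level set with $R=1$, $\ell_i=\lceil\log_2\Lambda_k\rceil+i$ and $r=\lambda_k'-\lceil\log_2\Lambda_k\rceil$. The logarithm of the number of classes is

$$O(Hk^{D+1}\Lambda_k)=O(H^d/k).$$

In both cases $R2^{-r}\lesssim\varepsilon_k$. Hence $\Delta_H\lesssim H\varepsilon_k=\theta_k/k$ within each class.

*Choice of the density.* Condition on all signs outside layer $k$. Call the vector of the $(H/2)^d$ remaining signs *bad* if some $T\in\mathcal T_k\cup\mathcal T_k'$ has cell probabilities within $2\theta_k/k$ of those of $q$ in $\ell^1$.

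Two bad vectors with witnesses in the same class give cell probabilities at distance $O(\theta_k/k)$. Each sign in which they differ changes the probability of a separate cell by a fixed positive multiple of $\theta_kH^{-d}$. They therefore differ in a fraction $O(1/k)$ of their entries, which is less than $1/4$ for large $k$. By Hoeffding's inequality, the probability of a bad vector is at most

$$\exp\big(O(H^d/k)-(H/2)^d/8\big).$$

This is summable in $k$. By the Borel–Cantelli lemma we can fix the signs so that, for every $D$, only finitely many layers are bad.

*Passage to the dataset.* Assume (1) and the conclusion of Theorem 2. Call $k$ *resolved* if $\eta H^{d/2}\le\theta_k/k$. By (1) and the Cauchy–Schwarz inequality, the cell probabilities of $P_N$ and $P$ differ by at most $2\eta H^{d/2}$ in $\ell^1$. For large resolved $k$, it follows that no selection map lies in $\mathcal T_k\cup\mathcal T_k'$. For these $k$, (1) also bounds the measure of its slabs by $4/H$.

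If $k$ is not resolved, then $H^{-s-d/2}<k^3\eta$, and in particular $\log N\lesssim k$. Since $d\ge2$, Theorem 2 gives

$$H^{-s-1}\le\big(H^{-s-d/2}\big)^{2/d}\lesssim k^4N^{-1/d}\lesssim k^4\,nS_n(\tau). \tag{10}$$

*The two bounds.* Theorem 2 covers bounded $n$, so let $n$ be large. For (8), take the least $k$ with $\lambda_k\ge m+t+D$. Then $k\asymp m$ and $H^d\lesssim nm^{D+1}$. If $k$ is resolved, then $\tau\notin\mathcal T_k$ and (2) give $nS_n(\tau)>\varepsilon_k$. Otherwise (10) applies. Either inequality implies (8).

For (9), take $k=\lfloor m/(d+s)\rfloor$, so that $H\asymp n^{1/(d+s)}$ and $\lambda_k'\le m$. If $k$ is not resolved, (10) gives (9) with $n'=n$. If it is resolved, some level set of $\tau$ has $e_\ell>\Lambda_k2^{-\ell}$ for some $\ell\le m$. As $e_\ell\le1$, we have $2^\ell>\Lambda_k$, and so $n'=2^{\ell-t-D}\ge2$. By (2),

$$(n')^2S_{n'}(\tau)>2^{-t-D}\Lambda_k\asymp m^{-D-2}n^{1-\alpha}.\qquad\square$$

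These results give the price of extensibility. Take the density of Theorem 3, $D\ge2d$ and $n\le N^{1/d}$. Theorem 1 bounds $(n')^2S_{n'}(\tau^{(n')})$ by a constant times $n^{1-\beta}(\log N)^{2d+1}$ for all $n'\le n$. By (9), with probability $1-O(N^{-2})$ every selection map $\tau$ has a sample size $n'\le n$ at which

$$S_{n'}(\tau)\ \gtrsim\ \frac{n^{\beta-\alpha}}{(\log N)^{C'}}\ S_{n'}(\tau^{(n')}).$$

For $d=2$ and $s=1$ the polynomial factor is $n^{1/3}$. The same statement holds for $S^*$, with $\tilde\tau^{(n')}$ and $\beta^*$.

We can also answer, for marginal distribution functions, the question in [14] of how large $n$ must be for the selection error to reach the sampling error $1/N$. For the density of Theorem 3 and $D\ge2d$, the least $n$ for which some mapping has $S_n\le1/N$ is, with high probability and up to logarithmic factors,

$$n^*=N^{\max\{1-1/d,\ d/(d+s+1)\}}.$$

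For every positive Lipschitz density, Theorems 1 and 2 give $n^*=N^{1-1/d}$ in the same sense.

## 4 Recursive Bisection and the Hilbert Curve

Recursive bisection halves the data at a median, cycling through the coordinates. A node $v$ at depth $i$ has $N2^{-i}$ data points, a closed cell $C_v$ bounded by the cuts, and a dyadic input box $I_v$ of volume $2^{-i}$. The input box is halved in the same directions as the cell. The mapping $\tau^{\rm bis}$ sends $I_v$ to the data of $v$. The next result shows that it attains (9), up to logarithms, when $s\le2$.

**Theorem 4.** *Under the assumptions of Section 2.1, let $0<s\le2$ and $D=d$. Whenever (1) holds, all $n=2^m$ satisfy*

$$S_n^*(\tau^{\rm bis})\lesssim\frac{m^{d-1}}{n^{1+\alpha}}+\frac{\delta_N}{n}.$$

*Proof.* At depth $i$ we have $P_N(\operatorname{int}C_v)\le2^{-i}\le P_N(C_v)$, so (1) gives $|\sqrt{P(C_v)}-2^{-i/2}|\le\eta$. Put $\eta_i=2^{i/2}\eta$, and let $K$ be the largest integer with $\eta_{dK}\le1/100$. A cut at depth $i<dK$ gives each child conditional $P$-probability $1/2+O(\eta_i)$, lying in $[1/4,3/4]$. Also

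$$2^{-K}+\sum_{i<dK}2^{-i/d}\eta_i\lesssim\delta_N. \tag{11}$$

Since $q$ is bounded above and below, cell diameters decrease geometrically up to depth $dK$. The oscillations of $\log q$ on the cells thus have a bounded sum along every branch, as do the $\eta_i$. Each cut multiplies a side by $\frac12\exp(O(\eta_i+\operatorname{osc}_{C_v}\log q))$. All sides at depth $i\le dK$ are therefore of order $2^{-i/d}$.

Fix $j$ and $z_j$, and call the root *active*. If an active node is cut in a direction other than $j$, both children are active. If it is cut at $x_j=c$, only one child is active: the lower one if $z_j<c$, and the upper one otherwise. The indicator $\mathbf 1\{\tau^{\rm bis}_j\le z_j\}$ is constant on the input box of every inactive node. At depth $dk$ there are $2^{(d-1)k}$ active nodes, and the projections of their input boxes along direction $j$ tile $[0,1)^{d-1}$.

For an active node $v$, write the $j$th side of $I_v$ as $[a_v,a_v+h_v)$, and set

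$$\rho_v=P(x_j\le z_j\mid C_v),\qquad y_v=a_v+h_v\rho_v.$$

Let $w$ be an active child of $v$, where $v$ has depth $i<dK$. If the cut has direction $j$ and $\lambda=P(C_w)/P(C_v)$, then $\rho_v=\lambda\rho_w$ for a lower child and $1-\rho_v=\lambda(1-\rho_w)$ for an upper child. In both cases

$$|y_w-y_v|\le h_v|\lambda-1/2|\lesssim2^{-i/d}\eta_i.$$

Suppose instead that the cut has another direction. As $s\le2$, the function $\log q$ is within $O(2^{-si/d})$ of an affine function on $C_v$. The exponential of an affine function is a product density, for which this cut leaves the law of $x_j$ unchanged. Hence

$$|y_w-y_v|\lesssim2^{-(s+1)i/d}.$$

Now let $v$ be active at depth $dk\le dK$, and let $u\in I_v$. Follow the active descendants determined by the coordinates of $u$ other than $u_j$, down to a node $w$ at depth $dK$. The indicator is $1$ if $u_j$ lies below the $j$th side of $I_w$, and $0$ if it lies above. Summing the increments and using (11), we find that it equals $\mathbf 1\{u_j\le y_v\}$ unless

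$$|u_j-y_v|\lesssim2^{-(s+1)k}+\delta_N.$$

Apply this to every $j$. After a change on a set of measure $O(2^{-(s+1)k}+\delta_N)$, the function $\mathbf 1\{\tau^{\rm bis}\le z\}$ is a box indicator on at most $d2^{(d-1)k}$ input cubes of side $2^{-k}$, and is constant on the others. For $\ell\ge dk$, Lemma 2 gives

$$e_\ell(\mathbf 1\{\tau^{\rm bis}\le z\})\lesssim(\ell+1)^{d-1}2^{(d-1)k-\ell}+2^{-(s+1)k}+\delta_N.$$

Take $\ell=(m-t)_+$ and $k=\min\{K,\lfloor\ell/(d+s)\rfloor\}$, and apply (2). $\square$

For the Hilbert sort, and for any other selection map with $D=1$, the usual stratification argument shows that smoothness of $q$ does not help. Let $\ell=m+t+1$, and let $U,U'$ be independent uniform points of a randomly chosen dyadic interval of length $2^{-\ell}$. Then

$$\sum_j\int_0^1e_\ell(\mathbf 1\{\tau_j\le z\})\,dz=\tfrac12\,\mathbb E\|\tau(U)-\tau(U')\|_1.$$

Assume (1). Given $U$, the point $\tau(U')$ lies in the cube of side $h$ centred at $\tau(U)$ with probability at most $2^{\ell+1}(h^d\max q+\eta^2)$. For small $c$, this is at most $1/2$ when $h=cn^{-1/d}$ and $n\le cN/\log N$. In that range, (2) gives $S_n(\tau)\gtrsim n^{-1-1/d}$.

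## 5 Conclusions

For iid data with a positive Hölder density on the cube, we have found the best worst-case selection error for marginal distribution functions over all selection maps, up to logarithmic factors. Reaching it requires a mapping that changes with the sample size. For $s\le2$, recursive bisection has the best exponent available to a single mapping, and this exponent is strictly better than that of the Hilbert sort.

Several questions remain. The tuned mapping uses $2d$ input coordinates, and we do not know whether $d$ suffice. We have not studied its computational cost. For joint distribution functions with $s>1-1/d$, we show only that the best tuned exponent lies between $1+\beta^*$ and $1+\beta$. Dependent data, such as MCMC output, are not covered.

## Appendix

Let $E_k$ denote averaging over the dyadic intervals of length $2^{-k}$, with $E_{-1}=0$. For $\mathbf k\in\mathbb N_0^D$ let $\Pi_{\mathbf k}=\bigotimes_j(E_{k_j}-E_{k_j-1})$ and $|\mathbf k|=\sum_jk_j$. These are the orthogonal Haar projections. The space $V_\ell$ is the sum of their ranges for $|\mathbf k|\le\ell$, so

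$$e_\ell(g)=\sum_{|\mathbf k|>\ell}\|\Pi_{\mathbf k}g\|_2^2,\qquad \dim V_\ell\lesssim2^\ell(\ell+1)^{D-1}.$$

**Lemma 1.** *For the point sets of Section 2.1, inequality (2) holds for all $g\in L^2$.*

*Proof.* Owen's formula [10] gives the variance as $n^{-1}\sum_{\mathbf k\ne0}\Gamma_{\mathbf k}\|\Pi_{\mathbf k}g\|_2^2$, where

$$\Gamma_{\mathbf k}=\frac1n\sum_{i,i'=1}^n\ \prod_{j:k_j>0}\big(2M_{ii'j}(k_j)-M_{ii'j}(k_j-1)\big).$$

Here $M_{ii'j}(k)$ indicates that points $i$ and $i'$ share their first $k$ digits in coordinate $j$. The net integrates $V_{m-t}$ exactly, so $\Gamma_{\mathbf k}=0$ for $0<|\mathbf k|\le m-t$.

Each product is $0$ or $\pm1$. It vanishes unless the two points share a dyadic box with sides $2^{-(k_j-1)_+}$, whose volume is at most $2^{D-|\mathbf k|}$. For $|\mathbf k|>m-t$ such a box holds at most $2^{t+D}$ points, so $\Gamma_{\mathbf k}\le2^{t+D}$. For $|\mathbf k|>m+t+D$ it holds at most one, so $\Gamma_{\mathbf k}=1$. $\square$

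**Lemma 2.** *Let $G$ be a dyadic box with $|G|\ge2^{-\ell}$, and let $B\subset G$ be any axis-parallel box. Some $g\in V_\ell$ supported in $G$ satisfies $\|\mathbf 1_B-g\|_2^2\lesssim(\ell+1)^{D-1}2^{-\ell}$.*

*Proof.* In one dimension, the level $k\ge1$ Haar component of an interval indicator is bounded by $1/2$ and supported on at most two intervals of length $2^{1-k}$. Its squared norm is at most $2^{-k}$, and this also holds for $k=0$. If $G$ is the unit cube, the error is therefore at most

$$\sum_{|\mathbf k|>\ell}2^{-|\mathbf k|}\lesssim(\ell+1)^{D-1}2^{-\ell}.$$

In general, rescale $G$ to the unit cube and use level $\ell+\log_2|G|$. $\square$

The last lemma iterates Maurey's sampling argument [12]. It exploits the fact that a difference of indicators has $L^1$ norm equal to its squared $L^2$ norm.

**Lemma 3.** *Let $R>0$, $r\ge1$ and $0\le\ell_1,\dots,\ell_r\le\ell$. The family of measurable sets $A\subset[0,1)^D$ with*

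$$|A|\le R,\qquad e_{\ell_i}(\mathbf 1_A)\le R2^{-i}\quad(1\le i\le r)$$

*can be divided into at most*

$$\exp\Big(C(\ell+1)^D\sum_{i=1}^r\big(1+R2^{\ell_i-i}\big)\Big)$$

*classes, within each of which $|A\triangle A'|\le16R2^{-r}$. Here $C$ depends only on $D$.*

*Proof.* We refine the classes in $r$ stages, so that after stage $i$ two members of a class differ in measure at most $16R2^{-i}$. At stage $i$ put $\varepsilon=R2^{-i}$. Fix a member $A_0$ of each current class, taking $A_0=\emptyset$ at the first stage. For $A$ in that class, $g=\mathbf 1_A-\mathbf 1_{A_0}$ satisfies $\|g\|_1\le32\varepsilon$.

The projection of $g$ onto $V_{\ell_i}$ is $\int K_y\,g(y)\,dy$, where $K_y=\sum_hh(y)h$ and $h$ runs over the orthonormal Haar basis of $V_{\ell_i}$. The Haar functions of a given shape $\mathbf k$ have disjoint supports of equal size which cover the cube. Hence $\|K_y\|_2^2=\dim V_{\ell_i}$ for every $y$. There are at most $2^{D\ell_i}$ different functions $K_y$.

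The projection is thus a convex combination of the functions $\pm32\varepsilon K_y$. The average of $\nu=\lceil1024\,\varepsilon\dim V_{\ell_i}\rceil$ independent draws from this combination has mean squared distance at most $\varepsilon$ from the projection. So some such average is within $\sqrt\varepsilon$ of it, and we assign one to $A$. The number of possible averages is at most

$$(2^{D\ell_i+1})^\nu\le\exp\big(C(\ell+1)^D(1+R2^{\ell_i-i})\big).$$

Subdivide the class according to the assigned average. If $A$ and $A'$ remain together, their projections are within $2\sqrt\varepsilon$ of each other, and each indicator is within $\sqrt\varepsilon$ of its projection. Therefore $|A\triangle A'|=\|\mathbf 1_A-\mathbf 1_{A'}\|_2^2\le16\varepsilon$. Multiplying the counts over the $r$ stages completes the proof. $\square$

## References

1. Basu, K., Owen, A.B.: Scrambled geometric net integration over general product spaces. *Foundations of Computational Mathematics* **17**, 467–496 (2017)
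2. Boucheron, S., Bousquet, O., Lugosi, G.: Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* **9**, 323–375 (2005)
3. Devroye, L.: *Non-Uniform Random Variate Generation*. Springer, New York (1986)
4. García Trillos, N., Slepčev, D.: On the rate of convergence of empirical measures in ∞-transportation distance. *Canadian Journal of Mathematics* **67**(6), 1358–1383 (2015)
5. Gerber, M., Chopin, N.: Sequential quasi Monte Carlo. *Journal of the Royal Statistical Society: Series B* **77**(3), 509–579 (2015)
6. He, Z., Owen, A.B.: Extensible grids: uniform sampling on a space filling curve. *Journal of the Royal Statistical Society: Series B* **78**(4), 917–931 (2016)
7. He, Z., Zhu, L.: Asymptotic normality of extensible grid sampling. arXiv:1705.03181 (2017)
8. Hickernell, F.J., Niederreiter, H.: The existence of good extensible rank-1 lattices. *Journal of Complexity* **19**(3), 286–300 (2003)
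9. Levin, M.B.: On the lower bound of the discrepancy of $(t,s)$ sequences: II. arXiv:1505.04975 (2015)
10. Owen, A.B.: Monte Carlo variance of scrambled net quadrature. *SIAM Journal on Numerical Analysis* **34**(5), 1884–1910 (1997)
11. Owen, A.B.: A constraint on extensible quadrature rules. arXiv:1404.5363 (2014)
12. Pisier, G.: Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5. École Polytechnique, Palaiseau (1981)
13. Smirnov, G., Vershynin, R.: Random sets are close to low-discrepancy sets. arXiv:2607.12263 (2026)
14. Xie, F., Giles, M.B., He, Z.: QMC sampling from empirical datasets. In: *Monte Carlo and Quasi-Monte Carlo Methods, MCQMC 2018*. Springer, Cham (2020)
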